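# On the convergence of the adaptive possibilistic c-means algorithm on a Gaussian cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive possibilistic c-means algorithm (APCM) re-estimates the spread of every cluster at each iteration, in order to eliminate redundant clusters. We analyze it with two representatives on $N$ samples from one isotropic Gaussian in $\mathbb R^l$. The algorithm runs without a stopping rule, from a fixed nondegenerate start for which the two spreads do not equalize in the infinite-sample limit. For $l\le3$, with probability tending to one, the redundant cluster is never eliminated, and it keeps on the order of $N^{(4-l)/(4+l)}$ points. For $l=2,3$, with probability bounded away from zero, the iterates do not converge. For $l\ge4$, with probability tending to one, the redundant cluster falls to $O(\ln^2N)$ points at some iteration, and for $l\ge7$ it is eliminated, singletons being discarded. We also show that the sparse variant removes the narrower of two sufficiently close clusters in one iteration, on every data set.

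## I. Introduction

A possibilistic clustering algorithm moves representatives $\theta_1,\dots,\theta_m$ towards dense regions of a data set $x_1,\dots,x_N\in\mathbb R^l$. The algorithm PCM$_2$ [1] does this by alternating minimization of

$$J(U,\Theta)=\sum_{j=1}^m\sum_{i=1}^N\Big[u_{ij}\|x_i-\theta_j\|^2+\gamma_j(u_{ij}\ln u_{ij}-u_{ij})\Big],$$

where $u_{ij}$ is the degree of compatibility of $x_i$ with cluster $j$. The sparse algorithm SPCM [2] adds the penalty $\lambda\sum u_{ij}^p$, with $0<p<1$. Koutroumbas, Xenaki and Rontogiannis [3] study the convergence of both. Since PCM$_2$ is Gaussian mean shift, its convergence on every data set also follows from the results of Yamasaki and Tanaka [4].

These analyses keep the $\gamma_j$ fixed, so that the representatives do not interact. To determine the number of clusters, APCM [5] and its sparse variant SAPCM [2] start with too many representatives and let them compete for data points (see also [6]). Each $\gamma_j$ is re-estimated from the points that cluster $j$ wins, and a cluster that wins none is removed.

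It is pointed out in [5, Appendix B] that existing convergence results do not cover this adaptation. That appendix, which is the closest earlier work, replaces the data by an isotropic normal density. It explains elimination by the fact that the narrower of two clusters occupies a ball, which shrinks as the representatives approach each other.

We study the same model on an actual sample. There are two representatives, and the start is fixed and satisfies Assumption 1 below. This assumption covers typical starts near the center with unequal spreads, but excludes mirror-symmetric ones. As $N\to\infty$, we obtain the following.

- For $l\le3$, the redundant cluster survives forever with probability tending to one (Theorem 1).
- For $l\ge4$, it reaches polylogarithmic size, and for $l\ge7$ it is removed, with probability tending to one (Theorem 2).
- For $l=2,3$, the iterates fail to converge with probability bounded away from zero (Theorem 3).

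The threshold at dimension four comes from two competing scales. At distance $\delta$ from the center, the redundant representative averages the data over a window of width about $\delta$, but it wins only a ball of radius about $\delta^2$. Sampling noise stops its progress at $\delta\approx N^{-1/(l+4)}$. Its ball runs out of points at $\delta\approx N^{-1/(2l)}$. The first scale is the larger one exactly when $l<4$.

Some ingredients have precedents. For $l=1$, the scale $N^{-1/5}$ is the classical bandwidth at which spurious modes appear [7]. Producing a structure in a Gaussian field from one stable deterministic example is the method of [8], applied to vector fields in [9]. Our example uses a Runge-type duality argument for the heat equation, in the spirit of [10].

Section II describes APCM and Section III contains its analysis. Section IV treats the sparse variant, and Section V lists what remains open.

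## II. The adaptive PCM (APCM) algorithm

### A. Initialization in APCM

Each cluster has a representative $\theta_j$ and a spread $\eta_j>0$, and

$$\gamma_j=\kappa\eta_j,$$

where $\kappa>0$ stays constant during the run. In [5] the initial values come from fuzzy c-means (FCM), and $\kappa$ is the smallest initial spread divided by a user parameter. Here $m=2$, and both $\kappa$ and the initial *state* $(\theta_1,\theta_2,\eta_1,\eta_2)$ are fixed independently of the sample.

### B. Updating of the $\theta_j$'s and $\eta_j$'s in APCM

The degrees of compatibility are $u_j(x)=\exp(-\|x-\theta_j\|^2/\gamma_j)$. Let $A_2=\{u_2>u_1\}$ and let $A_1$ be its complement. Let $n_j$ and $\mu_j$ be the number and the mean of the data points in $A_j$. The next state is

$$\theta_j'=\frac{\sum_iu_j(x_i)x_i}{\sum_iu_j(x_i)},\qquad \eta_j'=\frac1{n_j}\sum_{x_i\in A_j}\|x_i-\mu_j\|.\tag{1}$$

A cluster with $n_j=0$ is eliminated. We also eliminate a cluster with $n_j=1$, since its spread would be zero. This convention matters only in Theorem 2(b). No stopping rule is applied.

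Put $d=\|\theta_1-\theta_2\|$. If $d>0$ and $k=\eta_2/\eta_1<1$, completing the square shows that $A_2$ is a ball containing $\theta_2$, of radius

$$R=\frac{\sqrt k\,d}{1-k}\tag{2}$$

(see [5, Proposition 2]). Its boundary meets the segment $[\theta_1,\theta_2]$. For $k=1$ it is a half-space, and we set $R=\infty$.

### C. The data model and the limit iteration

The $x_i$ are independent with law $\mathcal N(0,I_l)$. Other isotropic Gaussians reduce to this one by translation and a rescaling of $\kappa$. Define

$$G_\gamma(x)=(\pi\gamma)^{-l/2}e^{-\|x\|^2/\gamma},\qquad f_N(\theta,\gamma)=\frac1N\sum_iG_\gamma(\theta-x_i),\qquad f=\mathbb Ef_N.$$

Gradients are always taken in the spatial variable. The first update in (1) is

$$\theta_j'=\theta_j+\frac{\gamma_j}2\nabla\ln f_N(\theta_j,\gamma_j).\tag{3}$$

The *limit iteration* is (1) with the sample replaced by the Gaussian law. Since $\nabla\ln f=-\theta/(1+\gamma/2)$, it reads

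$$\theta_j'=\frac{\theta_j}{1+\kappa\eta_j/2},\qquad\eta_j'=D(A_j),\tag{4}$$

where $D(A)$ is the expected distance from the mean under the Gaussian law conditioned on $A$.

## III. Convergence analysis of APCM

We impose one condition on the start. It concerns only the deterministic iteration (4), and subsection III-A gives explicit starts that satisfy it.

*Assumption 1:* Both initial representatives are nonzero. Along the limit iteration, $\theta_1(t)\ne\theta_2(t)$ for all $t$, and $\eta_1(t)/\eta_2(t)$ does not tend to $1$.

We write "w.h.p." for "with probability tending to one as $N\to\infty$". The letters $c,C$ denote positive constants independent of $N$, and $\asymp$ means equality up to such constants. Put

$$\eta_*=\mathbb E\|x_1\|,\quad b=\frac l{l+1},\quad\omega=\frac{\kappa b^2}{\eta_*},\quad\varepsilon=N^{-1/(l+4)},\quad\delta_N=\Big(\frac{\ln^2N}N\Big)^{1/(2l)}.$$

The number $b$ is the mean norm of a uniform point of the unit ball. Note that $\delta_N/\varepsilon\to0$ for $l\le3$, whereas $\delta_N/\varepsilon\to\infty$ for $l\ge4$. Finally, let

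$$\mathcal D[r,r']=\Big\{(y,g):\ r\le\|y\|\le r',\ \ \tfrac45\le\frac g{\omega\|y\|^2}\le\tfrac54\Big\}.$$

The theorems rest on four facts.

- (A) In the limit iteration one cluster takes over, and the other satisfies $\gamma_2\sim\omega\|\theta_2\|^2$.
- (B) The sampling noise in (3) is small above the scale $\varepsilon$, and has a Gaussian limit at that scale.
- (C) The sample iteration preserves the relation in (A) while $\theta_2$ moves slowly and $\|\theta_2\|\ge\delta_N$.
- (D) The limiting noise almost surely forms a barrier around the origin.

#### 1) Proof of item (A)

**Lemma 1.** Under Assumption 1 the clusters can be labeled so that, along the limit iteration,

$$\eta_1\to\eta_*,\qquad\theta_2\to0,\qquad\frac{\|\theta_1\|}{\|\theta_2\|}\to0,\qquad\frac{\gamma_2}{\omega\|\theta_2\|^2}\to1.$$

*Proof:* By (4) the norms $\|\theta_j\|$ decrease, so they are bounded by some $M$. The boundary between the two regions therefore passes within distance $M$ of the origin.

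Let $B$ be the region of the narrower cluster, and $R$ its radius. The complement $B^c$ contains a half-space of Gaussian measure at least $c$. If $R\ge1$, then $B$ also has measure at least $c$. If $R\le1$, the Gaussian density varies on $B$ by a bounded factor. Hence

$$D(B^c)\asymp1,\qquad D(B)\asymp\min(R,1),\tag{5}$$

with constants depending only on $M$ and $l$. Thus, for $t\ge1$, the larger spread lies in $[c,C]$. By (2), the smaller spread $s_t$ satisfies $s_{t+1}\ge c\min(1,d_t\sqrt{s_t})$.

Suppose that one representative does not tend to $0$. By (4) its spreads are summable. The other spread is then eventually at least $c$, so the other representative tends to $0$. Hence $d_t$ is bounded below, and so is $s_t$, by the last inequality. This contradicts summability. Both representatives therefore tend to $0$, and $d_t\to0$.

By Assumption 1 there are $k_0<1$ and a labeling such that $k_t=\eta_2/\eta_1\le k_0$ infinitely often. At such a time, (2) and (5) give

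$$k_{t+1}\le\frac{Cd_t}{1-k_0}.\tag{6}$$

For large $t$ the right side is below $k_0$, so (6) holds from some time on. Consequently $\eta_2\to0$, $R\to0$ and $\eta_1\to\eta_*$. Now $\theta_1$ decays geometrically, while $\|\theta_2(t+1)\|/\|\theta_2(t)\|\to1$. This gives the third limit.

Finally, $\eta_2'=(b+o(1))R$. So $z=\gamma_2/(\omega\|\theta_2\|^2)$ satisfies $z'=(1+o(1))\sqrt z$, and $z\to1$. Q.E.D.

We keep this labeling, call cluster 2 *redundant*, and put $e=\theta_2(0)/\|\theta_2(0)\|$.

#### 2) Proof of item (B)

For $r\in\{1,\frac12,\frac14,\dots\}$, define

$$\Lambda_r=\sup_{\mathcal D[r/2,r]}\Big(|f_N-f|+\frac{\|\nabla f_N-\nabla f\|}r\Big),\qquad S(\delta)=\sum_{r\ge\delta}\Lambda_r.$$

In the variables $y=\theta_2/\varepsilon$ and $g=\gamma_2/\varepsilon^2$, eq. (3) becomes

$$y'=y+\frac{\varepsilon^2g}2V_N(y,g),\qquad V_N(y,g)=\varepsilon^{-1}(\nabla\ln f_N)(\varepsilon y,\varepsilon^2g).\tag{7}$$

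Let $W$ be white noise on $\mathbb R^l$, and set

$$Z(y,g)=(2\pi)^{l/4}\int\nabla G_g(y-x)\,W(dx).$$

**Lemma 2.** Let $\mathcal K\subset\mathbb R^l\times(0,\infty)$ be compact.

(a) W.h.p., $\|\nabla\ln f_N-\nabla\ln f\|\le\sqrt{(\ln N)/N}$ on $\mathcal K$.

(b) $\mathbb ES(\delta)\le C(\varepsilon/\delta)^{(l+4)/2}$ for $0<\delta\le1$.

(c) $V_N$ converges in law, in the uniform norm on $\mathcal K$, to $V(y,g)=-y+Z(y,g)$.

*Proof:* We have

$$f_N(ry,r^2g)=\frac1{Nr^l}\sum_iG_g(y-x_i/r),$$

and $x_i/r$ has density at most $r^l$. Every derivative of this expression in $(y,g)$ therefore has variance at most $C/(Nr^l)$, locally uniformly in $(y,g)$. The Sobolev inequality on a neighborhood of $\mathcal K$ gives

$$\mathbb E\,\big\|(f_N-f)(r\,\cdot,r^2\,\cdot)\big\|_{C^2(\mathcal K)}^2\le\frac C{Nr^l}.\tag{8}$$

Taking $r=1$ proves (a). Taking $\mathcal K=\mathcal D[\frac12,1]$ gives $\mathbb E\Lambda_r\le C(Nr^{l+4})^{-1/2}$, and summation proves (b).

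For (c), take $r=\varepsilon$. Uniformly on $\mathcal K$, we have $f_N(\varepsilon y,\varepsilon^2g)\to(2\pi)^{-l/2}$ in probability, and $\varepsilon^{-1}\nabla f(\varepsilon y,\varepsilon^2g)\to-(2\pi)^{-l/2}y$. Since $N\varepsilon^{l+4}=1$,

$$\varepsilon^{-1}(\nabla f_N-\nabla f)(\varepsilon y,\varepsilon^2g)=\varepsilon^2\sum_i\big[\nabla G_g(y-x_i/\varepsilon)-\mathbb E\nabla G_g(y-x_i/\varepsilon)\big].$$

This field is tight by (8). Its summands are $O(\varepsilon^2)$, and its covariance tends to that of $(2\pi)^{-l/2}Z$. The Lindeberg central limit theorem completes the proof. Q.E.D.

#### 3) Proof of item (C)

Given small $\tau,\delta_0>0$, call a state *regular* if

$$0<\|\theta_2\|\le\delta_0,\qquad\|\theta_1\|\le\tau\|\theta_2\|,\qquad\Big|\ln\frac{\eta_1}{\eta_*}\Big|\le\tau,\qquad\Big|\ln\frac{\gamma_2}{\omega\|\theta_2\|^2}\Big|\le10\tau.$$

We always take $e^{10\tau}\le5/4$, so that $(\theta_2,\gamma_2)$ lies in the sets $\mathcal D$ above.

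**Lemma 3.** Let $\tau$ be sufficiently small, and let $\delta_0$ be sufficiently small in terms of $\tau$. Under Assumption 1 there is $t_0$ such that the following hold w.h.p.

(a) Up to time $t_0$ both clusters have at least $cN$ points. The state at $t_0$ is regular, $\|\theta_2(t_0)\|\ge c$, and the angle between $\theta_2(t_0)$ and $e$ is at most $N^{-1/3}$.

(b) Every regular state with $\|\theta_2\|\ge\delta_N$ has $n_1\ge N/2$ and $n_2\asymp N\|\theta_2\|^{2l}$. Its successor is regular, provided that $\|\theta_2'-\theta_2\|\le\tau\|\theta_2\|$ and $\|\theta_2'\|\le\delta_0$.

*Proof:* (a) Almost surely, the empirical law converges weakly to the Gaussian law, together with its first absolute moment. At a state with $\theta_1\ne\theta_2$, the boundary of $A_j$ is a null set. Off this boundary, membership in $A_j$ is unchanged by small changes of the point and the state. By induction, at each fixed time the sample state and the fractions $n_j/N$ converge to their values in the limit iteration.

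By Lemma 1, choose $t_0$ at which the limit state satisfies the regularity inequalities strictly. The angle bound follows from Lemma 2(a), because (4) preserves directions whatever the spreads are.

(b) Divide space into cubes of volume $(\ln N)^{3/2}/N$. By the Chernoff bound and a union bound, w.h.p. every cube meeting the unit ball contains $1+o(1)$ times its expected number of points, uniformly over these cubes.

In the states considered, $A_2$ is a ball within distance $2\delta_0$ of the origin, with radius $R\asymp\|\theta_2\|^2$. Since $NR^l\ge c\ln^2N$, the cubes have side $o(R)$. Thus, uniformly over these states,

$$n_2\asymp NR^l,\qquad\eta_2'=(b+O(\delta_0)+o(1))R.$$

All data points of norm greater than $2\delta_0$ lie in $A_1$. The law of large numbers gives $n_1\ge N/2$ and $\eta_1'=\eta_*+O(\delta_0)+o(1)$. By Lemma 2(a), for small $\tau$,

$$\|\theta_1'\|\le\frac{\|\theta_1\|}{1+\kappa\eta_*/4}+o(\delta_N)\le\tau(1-\tau)\|\theta_2\|\le\tau\|\theta_2'\|.$$

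Finally, (2) shows that $z=\gamma_2/(\omega\|\theta_2\|^2)$ obeys

$$z'=\sqrt z\,\sqrt{\frac{\eta_*}{\eta_1}}\ \frac d{\|\theta_2\|}\ \frac{\|\theta_2\|^2}{\|\theta_2'\|^2}\,(1+O(\delta_0)+o(1)).$$

Hence $|\ln z'|\le5\tau+\tau/2+3|\ln(1-\tau)|+O(\delta_0)+o(1)\le10\tau$. Q.E.D.

Part (b) holds simultaneously for all states. It therefore applies to the iterates, although they depend on the sample.

**Lemma 4.** There is $s_0>0$ with the following property. Suppose that the event of Lemma 3 holds, that $\delta_N\le\delta=o(1)$, and that $S(\delta)\le s_0$. Then every regular state with $\|\theta_2\|\ge\delta$ has a regular successor with smaller $\|\theta_2\|$.

Moreover, the first time $t_1\ge t_0$ with $\|\theta_2(t_1)\|<\delta$ satisfies $t_1\le C\delta^{-2}$. At that time $\|\theta_2\|=(1-o(1))\delta$, and the angle between $\theta_2$ and $e$ is at most $N^{-1/3}+CS(\delta)$.

*Proof:* Let $r$ be the dyadic number with $r/2<\|\theta_2\|\le r$. For small $s_0$, the value $f_N(\theta_2,\gamma_2)$ is bounded below, and (3) gives

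$$\theta_2'=\frac{\theta_2}{1+\gamma_2/2}+O(\gamma_2\Lambda_r\|\theta_2\|),\qquad\gamma_2\asymp\|\theta_2\|^2.$$

The step has length at most $C\|\theta_2\|^3\le\tau\|\theta_2\|$, and it reduces the norm by at least $c\|\theta_2\|^3$. So Lemma 3(b) applies, and $\|\theta_2\|^{-2}$ increases by at least $c$ at each step.

The step turns $\theta_2$ by at most $C\Lambda_r\ln(\|\theta_2\|/\|\theta_2'\|)$. The steps starting in one dyadic shell thus turn it by at most $C\Lambda_r$ in total. Summing over the shells proves the angle bound. Q.E.D.

#### 4) Proof of item (D)

For $h\in L^2(\mathbb R^l)$, write $Z_h(y,g)=\nabla(G_g*h)(y)$.

**Lemma 5.** (a) For every $h\in L^2$ and $\sigma>0$, with positive probability $\sup_{\mathcal D[1/2,\infty)}\|Z-Z_h\|<\sigma$.

(b) Almost surely there is $r\in\{1,\frac12,\frac14,\dots\}$ such that $y\cdot V(y,g)>0$ on $\mathcal D[r/2,r]$.

*Proof:* By the scaling of white noise, the fields $Z^{(r)}(y,g)=r^{l/2+1}Z(ry,r^2g)$ all have the law of $Z$.

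(a) The expected supremum of $\|Z\|$ on $\mathcal D[2^{j-1},2^j]$ is $C2^{-j(l/2+1)}$, which is summable over $j\ge0$. So $Z$ is a centered Gaussian element of the separable Banach space of continuous fields on $\mathcal D[\frac12,\infty)$ that vanish at infinity. Its Cameron–Martin space consists of the $Z_h$. The support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space [11, Section 3.6], and (a) follows.

(b) Let $E_r$ be the event that $y\cdot Z^{(r)}(y,g)>1$ on $\mathcal D[\frac12,1]$. For $h=3\|x\|^2\mathbf 1_{\{\|x\|\le T\}}$, the field $Z_h$ tends to $6y$ uniformly on this set as $T\to\infty$. By (a), $\mathbb P(E_1)>0$.

The Gaussian sequence $(Z^{(2^{-j})})_{j\ge0}$ is stationary. Its covariances tend to zero, because $L^2$-normalized dilates of a function tend weakly to zero. It is therefore mixing, and the ergodic theorem shows that almost surely some $E_r$ occurs. For this $r$ and $(y,g)\in\mathcal D[\frac12,1]$,

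$$ry\cdot V(ry,r^2g)>-r^2+r^{-l/2}\ge0.$$

Q.E.D.

#### 5) The main theorems

**Theorem 1.** Let $l\le3$ and let Assumption 1 hold. Then w.h.p. APCM never eliminates a cluster. More precisely, for every $q>0$ there is $C$ such that, for large $N$, the following hold with probability at least $1-q$.

(a) Both clusters have at least $C^{-1}N^{(4-l)/(4+l)}$ points at every iteration.

(b) For all $t\ge CN^{2/(l+4)}$,

$$C^{-1}N^{-1/(l+4)}\le\|\theta_2(t)\|\le CN^{-1/(l+4)},\qquad n_2(t)\le CN^{(4-l)/(4+l)}.$$

*Proof:* By Lemma 2(b), choose $L\ge2$ such that $S(L\varepsilon)\le s_0$ with probability at least $1-q/3$.

By Lemma 5(b), choose $n$ such that, with probability greater than $1-q/3$, we have $y\cdot V>0$ on $\mathcal D[r/2,r]$ for some dyadic $r\in[2^{-n},1]$. This is an open condition on the field. By Lemma 2(c), the same probability bound holds for $V_N$ when $N$ is large. Also, w.h.p. $\|V_N\|\le\ln N$ on $\mathcal D[2^{-n-1},2L]$.

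We work on these events and on that of Lemma 3. Since $\delta_N=o(\varepsilon)$, Lemma 4 applies with $\delta=L\varepsilon$. Within $C\varepsilon^{-2}$ iterations we reach a regular state with $\|y\|=L-o(1)$.

From then on the state stays regular, with $r/2\le\|y\|\le2L$. Indeed, in this range the steps (7) have length $o(1)$, so Lemma 3(b) preserves regularity. If $\|y\|\le r$, the norm increases because $y\cdot V_N>0$. If $\|y\|\ge L$, it decreases by Lemma 4. From the remaining positions a step is too short to leave the range.

The bounds on the cluster sizes follow from Lemma 3 and the identity $N\varepsilon^{2l}=N^{(4-l)/(4+l)}$. Q.E.D.

**Theorem 2.** Let Assumption 1 hold.

(a) If $l\ge4$, then w.h.p. there is $t\le N^{1/l}$ with $n_2(t)\le C\ln^2N$.

(b) If $l\ge7$, then w.h.p. the redundant cluster is eliminated.

*Proof:* (a) Here $\delta_N/\varepsilon\to\infty$, so $S(2\delta_N)\to0$ in probability. Apply Lemma 4 with $\delta=2\delta_N$, and then Lemma 3(b) at time $t_1$.

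(b) We follow the run after $t_1$. The difficulty is that a few very close data points could make $\eta_2$, and hence the averaging window, abnormally small. Put

$$\delta_*=N^{-1/(2l)},\qquad\delta_-=N^{-a}\delta_*,\qquad\eta_-=N^{-a}\delta_*^{2+1/l},$$

where $a>0$ is small. We use four events, each of which holds w.h.p.

(i) *The point $\theta_2(t_1)$ is within $\delta_N^2$ of the line $\mathbb Re$.* This follows from Lemma 4, since $\mathbb ES(2\delta_N)\le C\delta_*^{(l-4)/2}=o(\delta_*)$.

(ii) *For $\|\theta\|\le1$ and $\kappa\eta_-\le\gamma\le1$, we have $\|\nabla\ln f_N-\nabla\ln f\|\le\delta_-^2$.* The variables $\nabla G_\gamma(\theta-x_i)$ are bounded by $C\gamma^{-(l+1)/2}$ and have variance at most $C\gamma^{-l/2-1}$. The same bounds hold for $G_\gamma(\theta-x_i)$, and $N\gamma^{l/2}\ge1$. Bernstein's inequality on a polynomially fine net bounds the error uniformly by

$$C\ln N\,(N\eta_-^{l/2+1})^{-1/2}=C\ln N\cdot N^{a(l+2)/4}\,\delta_*^{(l-5/2-1/l)/2}.$$

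For $l\ge7$ the exponent of $\delta_*$ exceeds $2$, so a small $a$ suffices.

(iii) *For any fixed $C_2$, no two data points in the tube*

$$\{x:\ \|x\|\le3\delta_N,\ \operatorname{dist}(x,\mathbb Re)\le C_2\delta_N^2\}$$

*are within $4\eta_-$ of each other.* The expected number of such pairs is at most $CN^2\delta_N^{2l-1}\eta_-^l=N^{-al+o(1)}$.

(iv) *For a fixed integer $J>1/(2al)$, no ball of radius $\delta_-^2\ln^2N$ contains more than $J$ data points.* The expected number of $(J+1)$-tuples that fit in such a ball is at most $N^{1-2alJ+o(1)}$.

Suppose that these events hold and that $n_2\ge2$ at all times. We claim that, from $t_1$ until $\|\theta_2\|<\delta_-$, the regularity bounds on $\theta_1$ and $\eta_1$ persist, and

$$\eta_-\le\eta_2\le C_1\|\theta_2\|^2,\qquad\operatorname{dist}(\theta_2,\mathbb Re)\le2\delta_N^2,\tag{9}$$

for a large constant $C_1$. This is true at $t_1$.

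While the claim holds, (ii) gives

$$\theta_2'=\frac{\theta_2}{1+\gamma_2/2}+O(\gamma_2\delta_-^2).$$

The length of the step and the decrease of $\|\theta_2\|$ are both of order $\gamma_2\|\theta_2\|$. The distance to $\mathbb Re$ grows by at most $C\delta_-$ times this decrease, and so by $o(\delta_N^2)$ in total. The bounds on $\theta_1$ and $\eta_1$ propagate as in Lemma 3. For large $C_1$,

$$\eta_2'\le2R\le C\sqrt{C_1}\,\|\theta_2\|^2\le C_1\|\theta_2'\|^2.$$

Moreover, $A_2$ lies in the tube of (iii), for a suitable $C_2$. At most one of its $n_2\ge2$ data points is then within $2\eta_-$ of $\mu_2$, so $\eta_2'\ge\eta_-$. This proves the claim.

By the lower bound in (9), $\|\theta_2\|$ eventually falls below $\delta_-$. Consider its descent from $\delta_-+\delta_-^2\ln N$ to $\delta_-$. This part of the path has length $O(\delta_-^2\ln N)$, the steps are $O(\delta_-^3)$, and the balls $A_2$ have radius $O(\delta_-^2)$. At least $c\ln N$ of these balls are therefore pairwise disjoint. Each contains a data point, which contradicts (iv). Q.E.D.

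*Remark 1:* Suppose that clusters with fewer than $\ln^3N$ points are discarded. By Theorems 1 and 2(a), under Assumption 1 the probability of ending with the correct number of clusters tends to $1$ for $l\ge4$, and to $0$ for $l\le3$.

For fixed $g$, the field $V(\cdot,g)$ is a gradient. The algorithm instead follows $V(y,\omega\|y\|^2)$, which need not be one. The next theorem uses this fact.

**Theorem 3.** Let $l\in\{2,3\}$ and let Assumption 1 hold. There is $c>0$ such that, for all large $N$, the following holds with probability at least $c$. No cluster is eliminated,

$$\|\theta_2(t+1)-\theta_2(t)\|\ge cN^{-3/(l+4)}\quad\text{for all large }t,$$

and the set of limit points of $\theta_2(t)$ has diameter at least $cN^{-1/(l+4)}$. In particular, APCM does not converge.

*Proof:* We construct a field with a trapping region that contains no zero, and show that the noise imitates it with positive probability.

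*Step 1: the model field.* Take $e$ as the first coordinate vector. On the half-space $y\cdot e>0$, write

$$y=r(\cos\psi\cos\varphi,\ \cos\psi\sin\varphi,\ \sin\psi),\qquad\zeta=(r-2)+i\varphi.$$

For $l=2$, set $\psi=0$ and omit the last coordinate. Let $\chi$ be smooth, with $\chi(r)=1$ for $r\le2.5$ and $\chi(r)=0$ for $r\ge3$. Define a vector field $v$ by

$$\dot\zeta=\frac{\big(i\chi(r)+\frac14-|\zeta|^2\big)\zeta}{\cos^2\psi},\qquad\dot\psi=-\psi.$$

Choose $U_0(r,\varphi)$ so that $\partial_\varphi U_0$ is the imaginary part of the numerator. Then $v$ has the same angular components as the gradient of $U=r^2(U_0-\psi^2/2)$. Thus $v+y=\nabla U+Qy$ for a smooth scalar function $Q$.

Consider the sets

$$\mathcal A=\{\tfrac14\le|\zeta|\le1.2,\ |\psi|\le1\},\qquad\mathcal F=\{3\le r\le6,\ |\varphi|\le0.1,\ |\psi|\le0.1\}.$$

They have the following properties.

- On $\mathcal A$ the field $v$ has no zero, and it points strictly inward on every boundary face.
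- On $\mathcal F$ it strictly decreases $r$, and it points strictly inward on the lateral faces.
- The part of $\mathcal F$ with $r\le3.1$ lies in the interior of $\mathcal A$.

Choose $\sigma\in(0,1)$, with $16\sigma<\min_{\mathcal A}\|v\|$, such that the strict inequalities keep a positive margin under errors of size $4\sigma$. On $\mathcal F$ they also survive the addition of any nonnegative multiple of $-y$.

*Step 2: realization by some $Z_h$.* By Proposition A1 in the Appendix, there is $h_1\in L^2$ with

$$\|-y+Z_{h_1}(y,\omega\|y\|^2)-v(y)\|<\sigma\quad\text{on }\mathcal A\cup\mathcal F.$$

By the Cauchy–Schwarz inequality, $H=\sup_{\mathcal D[1/2,\infty)}\|Z_{h_1}\|$ is finite. To prevent $Z_{h_1}$ from deflecting the iterates before they reach $\mathcal F$, we add

$$h_2(x)=s\Big(T-\exp\frac{\|x\|^2}{16\omega}\Big)_+ .$$

Each sphere centered at the origin contributes a nonnegative multiple of $-y$ to $G_g*\nabla h_2$. Hence $Z_{h_2}=-\nu(y,g)\,y$, where $\nu\ge0$ is continuous and increases with $T$. As $T\to\infty$, the Gaussian integral defining $\nu$ stays locally bounded where $g<16\omega$. Where $g>16\omega$ it tends to infinity, locally uniformly by monotonicity.

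On $\mathcal D[\frac12,3.2]$ we have $g\le12.8\omega$. Choose $s>0$ so that $\|Z_{h_2}\|<\sigma$ there for all $T$. On $\mathcal D[5,\infty)$ we have $g\ge20\omega$. Choose $T$ so that

$$\frac{H+1}{(1+\nu)\|y\|}\le10^{-3}\|y\|^{-1/2}\quad\text{on }\mathcal D[5,\infty).\tag{10}$$

This is possible because (10) holds automatically for large $\|y\|$.

Put $h=h_1+h_2$. Take $\tau$ so small that multiplying $g=\omega\|y\|^2$ by a factor in $[e^{-10\tau},e^{10\tau}]$ changes $Z_{h_1}$ by less than $\sigma$ on $\mathcal A\cup\mathcal F$.

*Step 3: an event of positive probability.* Let $q>0$ be the probability in Lemma 5(a) for these $h$ and $\sigma$. Choose $L\ge7$ so that, with probability at least $1-q/2$, we have $S(L\varepsilon)\le s_0$ and the term $CS(L\varepsilon)$ of Lemma 4 is at most $0.01$. By Lemma 2(c), the event

$$\sup_{\mathcal D[1/2,L]}\|V_N+y-Z_h\|<\sigma\tag{11}$$

has probability at least $q-o(1)$. For large $N$, both events and that of Lemma 3 hold together with probability at least $q/4$.

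*Step 4: the trajectory.* By Lemma 4, the iterates reach a regular state with $\|y\|=L-o(1)$, at an angle of at most $0.02$ from $e$. While $\frac12\le\|y\|\le L$, the steps are $O(\varepsilon^2)$, so regularity persists by Lemma 3(b).

For $5\le\|y\|\le L$, (11) gives $V_N=-(1+\nu)y+w$ with $\|w\|\le H+1$. By (10) the norm of $y$ decreases, and the additional angle accumulated is at most

$$2\cdot10^{-3}\int_5^\infty r^{-3/2}\,dr<0.01.$$

The iterates therefore enter $\mathcal F$.

At regular states, $V_N$ is within $3\sigma$ of $v-\nu y$ on $\mathcal F$, and within $4\sigma$ of $v$ on $\mathcal A$. In one step, each of $r,\varphi,\psi,|\zeta|$ changes by its first-order term plus $O(\varepsilon^4)$. For large $N$, the strict inequalities of Step 1 thus apply to the discrete steps. The iterates pass through $\mathcal F$ into $\mathcal A$ and never leave it.

In $\mathcal A$, each step of $y$ has length at least $c\varepsilon^2$, so each step of $\theta_2$ has length at least $c\varepsilon^3$. By the continuity of $v$, there is also $r_1>0$, independent of $N$, such that $V_N\cdot v(y_0)\ge c$ at all iterates in $\mathcal A$ within $r_1$ of any $y_0\in\mathcal A$. The sequence cannot remain in such a ball. Hence the limit set of $y(t)$ has diameter at least $r_1$. Q.E.D.

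*Remark 2:* Stopping when the steps fall below a fixed positive tolerance hides this oscillation for large $N$, but does not correct the number of clusters. The steps of the limit iteration tend to zero, and that iteration eliminates nothing. By the proof of Lemma 3(a), the algorithm then stops w.h.p. with two clusters, in every dimension.

### A. Starts that satisfy Assumption 1

The assumption holds in the situation for which elimination was designed, where two representatives with different spreads have reached the core of one cluster.

**Proposition 1.** For any $\kappa>0$ and $\eta_1(0)>\eta_2(0)>0$, there is $r_0>0$ with the following property. Assumption 1 holds whenever $0<\|\theta_j(0)\|<r_0$ for $j=1,2$, and either $\|\theta_1(0)\|<\|\theta_2(0)\|$ or the two vectors are linearly independent.

*Proof:* Put $k_0=\eta_2(0)/\eta_1(0)$ and use (5) with $M=1$. Since $d_t\le2r_0$, for small $r_0$ inequality (6) gives $k_t\le k_0$ inductively. The representatives never coincide, because (4) preserves linear independence, and preserves $\|\theta_1\|<\|\theta_2\|$ as long as $\eta_1>\eta_2$. Q.E.D.

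Any start whose limit iteration reaches such a state is covered as well. A start with $\theta_1=-\theta_2$ and $\eta_1=\eta_2$ is not covered. FCM can be expected to produce nearly such a state on this model, and we make no claim about that data-dependent initialization.

## IV. On cluster elimination in the SAPCM algorithm

In APCM every cluster has compatibility $1$ at its own representative, so it always wins some ball. The sparsity penalty changes this, because the largest attainable compatibility, $u^{max}$ in [3], depends on $\gamma_j$.

For $\lambda>0$ and $0<p<1$, put

$$\Phi_j(u)=-\gamma_j\ln u-\lambda pu^{p-1},\qquad u_j^{min}=\Big(\frac{\lambda(1-p)}{\gamma_j}\Big)^{1/(1-p)}.$$

The function $\Phi_j$ is strictly decreasing on $[u_j^{min},\infty)$ and negative on $[1,\infty)$. The sparse compatibility $u_j(x)$ of [2], [3] is the solution $u\ge u_j^{min}$ of $\Phi_j(u)=\|x-\theta_j\|^2$, and is $0$ if there is no solution. SAPCM uses these values in (1). Points whose compatibilities all vanish are left unassigned.

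**Theorem 4.** Suppose that $\gamma_1>\gamma_2$ and

$$\|\theta_1-\theta_2\|<\sqrt{\lambda p/\gamma_2}\,\big(\sqrt{\gamma_1}-\sqrt{\gamma_2}\big).\tag{12}$$

Then $u_1(x)>u_2(x)$ wherever $u_2(x)>0$. Hence SAPCM eliminates cluster 2 in the current iteration, on every data set and in every dimension.

*Proof:* Let $u=u_2(x)>0$ and $\ell=-\ln u$. From $\Phi_2(u)\ge0$ we get $u<1$ and $\ell\ge\lambda p/\gamma_2$. Since $\Phi_1(u)-\Phi_2(u)=(\gamma_1-\gamma_2)\ell$ and $\Phi_j(u)\le\gamma_j\ell$,

$$\sqrt{\Phi_1(u)}-\sqrt{\Phi_2(u)}\ge\sqrt\ell\,\big(\sqrt{\gamma_1}-\sqrt{\gamma_2}\big)>\|\theta_1-\theta_2\|.$$

The triangle inequality gives $\|x-\theta_1\|^2<\Phi_1(u)$. As $u\ge u_2^{min}>u_1^{min}$, the monotonicity of $\Phi_1$ yields $u_1(x)>u$. Q.E.D.

With two clusters and the choice $\lambda=K\min_j\gamma_j/(p(1-p)\exp(2-p))$ of [2], [3], the first factor in (12) depends only on $K$ and $p$. For small $r_0$, condition (12) then holds at every start in Proposition 1. From these starts, and for $l\le3$, APCM w.h.p. keeps the redundant cluster forever, whereas SAPCM removes it at once.

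## V. Conclusion

Convergence results for fixed $\gamma_j$ do not extend to APCM, even on one Gaussian cluster. For two representatives and starts satisfying Assumption 1, the redundant cluster retains polynomially many points exactly when $l\le3$. For $l=2,3$, the iterates fail to converge with probability bounded away from zero. The sparsity penalty rules out the nested configuration responsible for both effects.

We have not decided whether the last few points are lost when $l=4,5,6$. Symmetric starts, the FCM initialization, more than two representatives, and the global convergence of SAPCM also remain open.

## Appendix

**Theorem A1** ([12, Theorem 7.3.2]). Let $P$ be a nonzero differential operator with constant coefficients, and let $F$ be a compactly supported distribution. If the Fourier–Laplace transform of $F$ divided by the symbol of $P$ is entire, then $F=Pu$ for a compactly supported distribution $u$.

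**Proposition A1.** Let $l\ge2$, let $E$ be a compact subset of $\{y\cdot e>0\}$, and let $U,Q$ be smooth near $E$. Then $\nabla U+Qy$ is a uniform limit on $E$ of fields $y\mapsto Z_h(y,\omega\|y\|^2)$ with $h\in L^2(\mathbb R^l)$.

*Proof:* Let $\mathfrak m$ be a finite vector measure on $E$ that annihilates all these fields. By the Hahn–Banach theorem, it suffices to show that $\mathfrak m$ annihilates $\nabla U+Qy$.

Put $\rho(y,g)=g-\omega\|y\|^2$ and $\Sigma=\{(y,g):y\in E,\ \rho=0\}$. Define a distribution on $\mathbb R^{l+1}$ by

$$F(\Psi)=\int_E(\nabla_y\Psi)(y,\omega\|y\|^2)\cdot d\mathfrak m(y).$$

It is supported in $\Sigma$, and $\rho^2F=0$.

Take for $h$ the real and imaginary parts of $\exp(-i\xi\cdot x)$, truncated to larger and larger balls. In the limit,

$$F\big(\exp(-i\xi\cdot y-g\,\xi\cdot\xi/4)\big)=0$$

for real $\xi$, and hence for complex $\xi$. So the entire function $\widehat F(\xi,s)$ vanishes on the graph $is=\xi\cdot\xi/4$, and is divisible by $is-\xi\cdot\xi/4$. By Theorem A1, $F=Pu$, where $P=\partial_g+\frac14\Delta_y$ and $u$ has compact support.

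Outside $\Sigma$, the distribution $u$ solves the backward heat equation, so it is smooth and real analytic in $y$. For fixed $g$, the corresponding slice of $\Sigma$ is empty or a proper closed subset of a sphere. Its complement in $\mathbb R^l$ is connected. Since $u$ vanishes for large $\|y\|$, it vanishes outside $\Sigma$.

Being of finite order and supported in $\{\rho=0\}$, the distribution $u$ satisfies $\rho^nu=0$ for some $n$. Suppose that $u\ne0$, and take the least such $n\ge1$. Expanding $P(\rho^{n+1}u)=0$, and using $\rho^n\nabla_yu=-n\rho^{n-1}u\nabla_y\rho$, gives

$$\rho^{n+1}Pu=\tfrac14n(n+1)\|\nabla_y\rho\|^2\rho^{n-1}u.$$

The left side is zero because $\rho^2F=0$. Also, $\nabla_y\rho=-2\omega y$ does not vanish on $\Sigma$. Hence $\rho^{n-1}u=0$, a contradiction.

Thus $u=0$ and $F=0$. Applying $F$ to $\Psi=U-\rho Q/(2\omega)$ gives $\int_E(\nabla U+Qy)\cdot d\mathfrak m=0$. Q.E.D.
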